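# A Short Proof of Diffusion Watermark Security Under Batched Detector Access, with the Correct Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Chang protect latent watermarks with a long-term and a one-time secret rotation. Their main theorem states that an adversary with one batch of detector queries does no better than white noise with a $\sqrt2$ times larger budget. We show that this statement is false for every fixed detection threshold $\tau_2\in(0,1/2)$, and give a short proof of the correct one. The scheme is secure for every factor above $\sqrt2/\cos(\pi\tau_2)$ and for no factor below it. The scheme, the adversaries, the threshold gap and the negligible error are those of the original, in both the idealized and the computational setting. The proof rests on one concentration bound for sign flips and on plane geometry. It also shows that the factor $\sqrt2$ holds exactly, for suitable thresholds, once the two blocks of the latent have unequal sizes.

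## I. Introduction

A latent diffusion model can be watermarked by hiding a pseudorandom codeword in the signs of its Gaussian starting point [4], [5]. Such a watermark is undetectable, but flipping the smallest coordinates removes it cheaply. A secret rotation hides which coordinates these are [2].

Lee and Chang [1] observed that detector queries reveal this rotation, and added a fresh rotation of half of each sample. Their Theorems 1 and 2 assert that, for the resulting scheme, every efficient adversary $\mathcal A$ with batched detector access satisfies

$$\mathrm{Succ}(\mathcal A,\epsilon)\le \mathrm{Succ}(\mathcal A_w,c\,\epsilon)+\mathrm{negl} \tag{1}$$

with $c=\sqrt2$. Here $\epsilon$ is the perturbation budget and $\mathcal A_w$ adds white noise.

We do not prove (1) with $c=\sqrt2$ for their scheme, because it fails there with advantage $1-o(1)$. The sharp constant is

$$c^*=\frac{\sqrt2}{\cos\theta},\qquad \theta=\pi\tau_2 .$$

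The reason is geometric. Under a hidden rotation, the fraction of flipped signs is an angle divided by $\pi$. To remove the watermark, an adversary must therefore turn one half of the $d$-dimensional latent through the angle $\theta$. This costs $\sqrt{d/2}\,\sin\theta$, whereas white noise needs $\sqrt d\,\tan\theta$. The ratio is $c^*$.

This view also shortens the proof. The argument of [1] compares the adversary with white noise through six lemmas, which include a hybrid over oracles, a domination argument and a reduction to distinguishing bases. We make no such comparison. At every budget, either the adversary fails or white noise succeeds.

The contributions are as follows.

1. An attack with one batch of $\lceil d^2\ln d\rceil$ queries refutes (1) for every $c<c^*$ (Section IV).
2. A short proof establishes (1) for every $c>c^*$, for the idealized and the real scheme (Theorems 1 and 2). If the perturbation is chosen before the challenge is seen, every $c>\sqrt2$ works.
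3. Changing the block sizes makes (1) true with $c=\sqrt2$ for a range of thresholds (Section VI).

## II. Background

### A. Notation

Vectors are rows, $d=2n$, and $\lambda\le d\le\mathrm{poly}(\lambda)$ for the security parameter $\lambda$. We write $\mathrm{sgn}$ for the sign pattern, $d_H$ for Hamming distance, and $\angle(u,v)\in[0,\pi]$ for the angle, with $\angle(u,0)=\pi/2$. A Haar matrix is a uniformly random orthogonal matrix. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Put

$$\delta=\tfrac12\sqrt{\ln d\,\ln\ln d\,/\,d},$$

so that $e^{-\Omega(d\delta^2)}=d^{-\Omega(\ln\ln d)}$ is negligible. The scheme has two thresholds, which satisfy

$$\tau_2+2\delta<\tau_1\le \tfrac12 . \tag{2}$$

The first inequality is the gap condition of [1]. The second is automatic for a decoding radius. Thresholds and budgets are efficiently computable, and rounding of real numbers is ignored.

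We use standard Gaussian and chi-square tail bounds. We also use Hoeffding's inequality: $\mathrm{Bin}(N,p)/N$ is at least $p+x$ with probability at most $e^{-2Nx^2}$, and likewise for being at most $p-x$.

### B. Cryptographic Primitives

The real scheme uses the three primitives assumed in [1].

- A pseudorandom code $(\mathrm{Enc},\mathrm{Dec})$ of length $n$. Encodings of chosen messages are computationally indistinguishable from independent uniform strings. Any word within distance $\tau_1n$ of an encoding decodes to its message. We assume nothing about other words.
- A pseudorandom function $f$ with $n$-bit outputs.
- A generator $G(m,\cdot)$ of $m\times m$ orthogonal matrices. On a uniform $\lambda$-bit seed, its output is computationally indistinguishable from a Haar matrix.

## III. Problem Setup

### A. Watermark Scheme

*Setup.* Draw keys $k_1,k_2,k_3$ and let $A=G(d,k_2)$. Split $A^\top=[F,E]$ into two $d\times n$ blocks. Their column spaces are the *fixed* and the *dynamic* subspace, with projectors $P_1=FF^\top$ and $P_2=EE^\top$.

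*Sample.* For sample $i$, draw a nonce $r_i\in\{0,1\}^\lambda$ and set

$$C_{i,1}=\mathrm{Enc}(k_1,r_i),\qquad C_{i,2}=f_{k_3}(r_i),\qquad B_i=G(n,r_i).$$

Let $X_i$ have the magnitudes of a fresh standard Gaussian vector and the signs $(C_{i,1},C_{i,2})$. Output $Y_i=X_i\Lambda_i$, where $\Lambda_i=\mathrm{diag}(I,B_i)A$. Thus $\Lambda_i^\top=[F,D_i]$ with $D_i=EB_i^\top$.

The two *flip rates* of a vector $q$ relative to sample $i$ are

$$\rho_1(i,q)=\tfrac1n d_H\big(\mathrm{sgn}(qF),\mathrm{sgn}(Y_iF)\big),\qquad \rho_2(i,q)=\tfrac1n d_H\big(\mathrm{sgn}(qD_i),\mathrm{sgn}(Y_iD_i)\big).$$

*Detect.* On input $q$, compute $\hat r=\mathrm{Dec}(k_1,\mathrm{sgn}(qF))$. Accept if decoding succeeds and $\mathrm{sgn}(qE\,G(n,\hat r)^\top)$ is within distance $\tau_2n$ of $f_{k_3}(\hat r)$. By error correction,

$$\text{if }\rho_1(i,q)\le\tau_1,\text{ then }q\text{ is accepted exactly when }\rho_2(i,q)\le\tau_2. \tag{3}$$

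In the *idealized scheme*, $A$ and the $B_i$ are Haar and the $C_{i,h}$ are uniform, all independently. As in [1], each vector $q$ is submitted as a perturbation of some sample $i$. It is accepted exactly when $\rho_1(i,q)\le\tau_1$ and $\rho_2(i,q)\le\tau_2$.

### B. Threat Model

The REM2 game of [1] has three steps.

1. The adversary receives polynomially many samples $Y_1,\dots,Y_t$. Unwatermarked samples are independent Gaussians, which we count among its coins.
2. It submits one batch of polynomially many queries $q_j$ and receives the verdicts.
3. It receives a fresh sample $Y_0$ and outputs $Y'=Y_0+\eta$.

$\mathrm{Succ}(\mathcal A,\epsilon)$ is the probability that $\|\eta\|\le\epsilon$ and $Y'$ is rejected. With budget $\sigma$, the baseline $\mathcal A_w$ takes $\eta$ uniform on the sphere of radius $\sigma$. The scheme is *$c$-REM2-secure* if (1) holds for all probabilistic polynomial-time (PPT) adversaries and all budgets. We call an adversary *blind* if it chooses $\eta$ before seeing $Y_0$.

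## IV. Attack on the $\sqrt2$ Bound

Lemma 3 of [1] shows that a hidden rotation makes the perturbation isotropic, and Lemma 4 then treats the perturbation as white noise. However, the same rotation acts on $Y_0$ and preserves its inner product with $\eta$. The rotated perturbation is isotropic, but it need not be independent of the rotated sample. The following attack exploits this.

Fix $\tau_2\in(0,1/2)$ and a constant $s>\sin\theta$. Choose $\varphi\in(\theta,\pi/2)$ with $\sin\varphi<s$. Let $t=\lceil d^2\ln d\rceil$, and let $Z_0,\dots,Z_t$ be independent standard Gaussian vectors.

1. **Probing.** Submit $q_i=Y_i\cos\theta+Z_i\sin\theta$ for $1\le i\le t$. Let $b_i=1$ if $q_i$ is accepted and $b_i=0$ otherwise.
2. **Subspace estimation.** Estimate $P_2$ by
$$\hat P=\frac1{\kappa t}\sum_{i=1}^t b_i\,Y_i^\top Z_i,\qquad \kappa=\frac{\sin^2\theta}{\pi}\Pr\big[\mathrm{Bin}(n-1,\tau_2)=\lfloor\tau_2n\rfloor\big].$$
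3. **Removal.** Output $Y'=Y_0+\sin\varphi\,(Z_0\cos\varphi-Y_0\sin\varphi)\hat P$.

**Proposition 1.** *Assume (2). Against both the idealized and the real scheme, this attack succeeds with budget $s\sqrt n$ with probability $1-o(1)$. Neither scheme is $c$-REM2-secure for any $c<c^*$, and in particular for $c=\sqrt2$.*

The proof is in Appendix B. The security analysis does not depend on it.

## V. Security Analysis

### A. Information-Theoretic Security

Three lemmas are used. Lemma 1 converts sign flips into angles. Lemma 2 applies it once to the batch and once to the challenge. Lemma 3 converts angles into distances. Their proofs are in Appendix A.

**Lemma 1 (Flips measure angles).** *Fix $u,v\in\mathbb R^m$ with $u\ne0$, where $m$ exceeds an absolute constant. Let $Q$ be Haar, let $S$ be a nonempty set of coordinates, and let $\rho$ be the fraction of $S$ on which $uQ$ and $vQ$ differ in sign. Then*
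$$\Pr\big[\,|\rho-\angle(u,v)/\pi|\ge\delta\,\big]\le10\,e^{-2|S|\delta^2}.$$

**Lemma 2 (Hidden bases).** *Assume (2). In the idealized game, the following hold w.o.p.*

*(a) For every $i\ge1$ and every query $q_j$, if $\rho_2(i,q_j)\le\tau_2$ then $\rho_1(i,q_j)\le\tau_1$.*

*(b) For $h=1,2$, we have $|\rho_h(0,Y')-\angle(Y_0P_h,Y'P_h)/\pi|<\delta$.*

**Lemma 3 (The cost of an angle).** *Let $y\sim\mathcal N(0,I_m)$ with $m\ge d/3$, and let $0\le\psi<\pi/2$.*

*(a) W.o.p., every $\eta$ with $\|\eta\|\le(1-\delta)\sqrt m\sin\psi$ satisfies $\angle(y,y+\eta)\le\psi$.*

*(b) If $\eta$ is independent of $y$, then w.o.p. $|\angle(y,y+\eta)-\arctan(\|\eta\|/\sqrt m)|\le\pi\delta$.*

**Theorem 1.** *Assume (2) and $\tau_2>2\delta$, and put*
$$\epsilon_0=(1-\delta)\sqrt n\,\sin(\theta-\pi\delta),\qquad \sigma_\pm=\sqrt d\,\tan(\theta\pm2\pi\delta).$$
*In the idealized scheme, the following hold for every REM2 adversary $\mathcal A$, whatever its running time.*

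*(a) $\mathrm{Succ}(\mathcal A,\epsilon)$ is negligible for $\epsilon\le\epsilon_0$. If $\mathcal A$ is blind, it is negligible for $\epsilon\le\sigma_-/\sqrt2$.*

*(b) $\mathrm{Succ}(\mathcal A_w,\sigma)$ is negligible for $\sigma\le\sigma_-$, and is $1-\mathrm{negl}$ for $\sigma\ge\sigma_+$.*

*Hence (1) holds for all budgets whenever $c\ge\sigma_+/\epsilon_0$. For fixed $\tau_2$, the scheme is $c$-REM2-secure for every $c>c^*$, and against blind adversaries for every $c>\sqrt2$.*

*Proof.* The signs of $X_0$ are uniform, so $Y_0$ is a standard Gaussian vector independent of all the matrices.

(a) Given $A$, each $Y_0P_h$ is a standard Gaussian in an $n$-dimensional space, and $\|\eta P_h\|\le\|\eta\|$. By Lemma 3(a), w.o.p. every $\eta$ of norm at most $\epsilon_0$ gives
$$\angle(Y_0P_h,Y'P_h)\le\theta-\pi\delta\qquad(h=1,2).$$
For a blind adversary with $\|\eta\|\le\sigma_-/\sqrt2$, Lemma 3(b) gives the same bound. By Lemma 2(b), both flip rates are then below $\tau_2$, so $Y'$ is accepted.

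(b) For white noise, $(Y_0,Y')$ is independent of the Haar matrix $\Lambda_0$. By Lemmas 1 and 3(b) with $m=d$, w.o.p. both flip rates differ from $\arctan(\sigma/\sqrt d)/\pi$ by less than $2\delta$. Both are therefore below $\tau_2$ if $\sigma\le\sigma_-$, and above $\tau_2$ if $\sigma\ge\sigma_+$.

Now let $c\ge\sigma_+/\epsilon_0$. If $\epsilon\le\epsilon_0$, the left side of (1) is negligible. Otherwise $c\epsilon\ge\sigma_+$, and white noise succeeds w.o.p. For blind adversaries, the same argument needs only $c\ge\sqrt2\,\sigma_+/\sigma_-$. For fixed $\tau_2$, these two ratios tend to $c^*$ and $\sqrt2$. ∎

**Remark 1 (Tightness).** By Proposition 1, $c^*$ cannot be lowered. More precisely, take $\epsilon=s\sqrt n$ with $s$ constant. Then (1) with $c=\sqrt2$ holds for $s<\sin\theta$ and for $s>\tan\theta$, and fails for every $s$ strictly between them.

### B. Computational Security

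The passage to the real scheme uses one more lemma. It and Theorem 2 are proved in Appendix A.

**Lemma 4 (Pseudorandomness).** *The list $\mathcal L=\big(A,(B_i,C_{i,1},C_{i,2})_{0\le i\le t}\big)$ of the real scheme is computationally indistinguishable from that of the idealized scheme.*

**Theorem 2.** *Assume (2), $\tau_2>2\delta$, and that the primitives of Section II-B are secure. Then every conclusion of Theorem 1 holds for the real scheme against PPT adversaries.*

## VI. Discussion

### A. Recovering the Factor $\sqrt2$

The fixed block tolerates more errors than the dynamic block, so it can afford to be smaller. This gives a scheme for which the statement of [1] holds unchanged.

**Corollary 1.** *Give the fixed block $d/3$ coordinates and the dynamic block $2d/3$. Suppose that the constants $0<\tau_2<\tau_1\le1/2$ satisfy*
$$\frac{\tan\pi\tau_2}{\sqrt2}<\min\Big\{\sqrt{\tfrac13}\,\sin\pi\tau_1,\ \sqrt{\tfrac23}\,\sin\pi\tau_2\Big\},$$
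*as $\tau_1=0.24$ and $\tau_2=0.15$ do. Then the idealized and the real scheme are $\sqrt2$-REM2-secure.*

*Proof.* The arguments of Appendix A need only that each block has at least $d/3$ coordinates. Choose a constant $s$ strictly between the two sides. Run the proof of Theorem 1(a) with $\psi=\pi\tau_h-\pi\delta$ in block $h$. For large $d$, it shows that any budget $\epsilon\le s\sqrt d$ leaves $\rho_h<\tau_h$ in both blocks w.o.p. For larger budgets, $\sqrt2\,\epsilon\ge\sigma_+$ and Theorem 1(b) applies. ∎

### B. Limitations

The results are asymptotic, and we make no claim at the endpoints $c=c^*$ and, for blind adversaries, $c=\sqrt2$. Like the theorems of [1], they concern perturbations of the latent and a single batch of queries. The attack runs in polynomial time, but we do not claim that it is practical.

## VII. Related Works

### A. Provable Security of Latent Watermarks

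The scheme and the game are due to Lee and Chang [1], building on [2]. So is the idea behind Lemma 2, that the threshold gap hides the fixed test and hence the fixed basis.

Their later paper [3] treats adaptive queries for a different scheme and measures distortion as an angle. Its Section 5.1 motivates that choice by noting that an aimed perturbation reaches an arcsine, while white noise reaches only an arctangent. Lemma 3 is a quantitative form of that observation. What we add is the recovery of the dynamic subspace from one batch, the sharp constant for the scheme of [1], and the short proof.

Using a pseudorandom function to make a decoding oracle harmless appears in [6]. Replacing the detector by a lookup among issued samples, as in our proof of Theorem 2, appears in [3] and [6].

### B. Sign Patterns and Attacks on Watermarking

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. This classical fact underlies [7] and [8], and orthogonal hyperplanes are studied in [9]. The proof of Lemma 1 passes from independent to orthogonal hyperplanes by monotonicity, in the manner of the usual Poissonization argument for balls in bins.

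Step 2 of our attack is a matrix version of sensitivity analysis [10]. Step 3 is the familiar attack by scaling and adding noise [11], confined to a subspace.

## VIII. Conclusion

After one batch of queries, the two flip rates of the challenge are determined, up to a vanishing error, by two angles. Removal therefore costs $(1+o(1))\sqrt{d/2}\,\sin\pi\tau_2$, against $(1+o(1))\sqrt d\,\tan\pi\tau_2$ for white noise. The scheme of Lee and Chang is secure against batched detector access, with the sharp factor $\sqrt2/\cos\pi\tau_2$ in place of $\sqrt2$.

## Appendix A. Deferred Proofs from Section V

**Proof of Lemma 1.** Let $\varphi=\angle(u,v)$. If $v=0$, Hoeffding's inequality applies directly, since the signs of $uQ$ are independent and fair. If $\varphi\in\{0,\pi\}$, then $\rho=\varphi/\pi$ almost surely.

Otherwise, after scaling, $uQ=x$ and $vQ=x\cos\varphi+z\sin\varphi$ for a uniformly random orthonormal pair $(x,z)$. For $\psi\in(0,\pi)$, let $\rho(\psi)$ be the fraction of $j\in S$ with $x_j(x_j\cot\psi+z_j)<0$. This is nondecreasing in $\psi$, and $\rho=\rho(\varphi)$ almost surely.

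Generate $(x,z)$ by Gram–Schmidt from independent standard Gaussian vectors $g,g'$. Then $g=ax$ and $g'=\xi x+bz$, where $a\sim\chi_m$, $b\sim\chi_{m-1}$, $\xi\sim\mathcal N(0,1)$ and $(x,z)$ are independent. The vector $g\cos\varphi+g'\sin\varphi$ is a positive multiple of $x\cot\Psi+z$, where $\Psi\in(0,\pi)$ is given by

$$\cot\Psi=\cot\varphi+\frac{(a-b)\cot\varphi+\xi}{b}.$$

This random angle has two properties.

- $|S|\rho(\Psi)$ counts the sign differences on $S$ between $g$ and $g\cos\varphi+g'\sin\varphi$. The pairs $(g_j,g'_j)$ are independent and rotation invariant, so this count is $\mathrm{Bin}(|S|,\varphi/\pi)$.
- $\Psi$ is independent of $(x,z)$, and each of the events $\Psi\ge\varphi$ and $\Psi\le\varphi$ has probability at least $1/5$ for large $m$. Indeed, $\xi$ is symmetric, and by the central limit theorem $a^2-b^2$ takes each sign with probability tending to $1/2$.

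By independence, monotonicity and Hoeffding's inequality,

$$\tfrac15\Pr[\rho(\varphi)\ge\varphi/\pi+\delta]\le\Pr[\rho(\Psi)\ge\varphi/\pi+\delta]\le e^{-2|S|\delta^2}.$$

The lower tail follows in the same way from the event $\Psi\le\varphi$. ∎

**Proof of Lemma 2.** Whatever the matrices are, $Y_0,\dots,Y_t$ are independent standard Gaussian vectors. So the samples, and with them the batch, are independent of $(A,B_0,\dots,B_t)$.

(a) Each $\Lambda_i$ is Haar. By Lemma 1 and a union bound, w.o.p. every rate $\rho_h(i,q_j)$ differs from $\angle(Y_i,q_j)/\pi$ by less than $\delta$. Hence $\rho_1(i,q_j)<\rho_2(i,q_j)+2\delta$, and (2) gives the claim.

(b) Answer the batch using only the test $\rho_2\le\tau_2$. By (a), this changes the run with negligible probability. In the modified game, condition on the samples, the adversary's coins, $E$ and $B_1,\dots,B_t$. This fixes $Y_0$, $Y'$ and both subspaces. The matrices $F$ and $D_0=EB_0^\top$ remain uniformly random orthonormal bases of their subspaces. Apply Lemma 1 in each subspace to $Y_0P_h$ and $Y'P_h$. ∎

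**Proof of Lemma 3.** A ray from the origin at an angle greater than $\psi$ from $u\neq0$ stays farther than $\|u\|\sin\psi$ from $u$. Hence

$$\|v-u\|\le\|u\|\sin\psi\ \Longrightarrow\ \angle(u,v)\le\psi. \tag{4}$$

Part (a) follows because $\|y\|\ge(1-\delta)\sqrt m$ w.o.p.

For (b), fix $\eta\ne0$. Remove from $y$ its component along $\eta$, and rescale the rest to a vector $y^*$ of length $\sqrt m$. Then $\angle(y^*,y^*+\eta)=\arctan(\|\eta\|/\sqrt m)$. The Gaussian and chi-square tail bounds give $\|y-y^*\|\le\delta\sqrt m$, except with probability $e^{-\Omega(m\delta^2)}$. Both $y^*$ and $y^*+\eta$ have length at least $\sqrt m$. By (4), replacing $y^*$ with $y$ turns each of them by at most $\arcsin\delta\le\pi\delta/2$. ∎

**Proof of Lemma 4.** The nonces are distinct w.o.p., so the security of $f$ lets us replace the $C_{i,2}$ by independent uniform strings. The security of the code does the same for the $C_{i,1}$. Now $k_2,r_0,\dots,r_t$ occur only as independent seeds of $G$, so the matrices can be replaced by Haar matrices one at a time. ∎

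**Proof of Theorem 2.** Consider the *lookup game*, in which a batch query $q$ is accepted exactly when $\rho_2(i,q)\le\tau_2$ for some $1\le i\le t$. This game can be run, and all flip rates computed, efficiently from $\mathcal L$. We claim that w.o.p.:

- (i) the implication of Lemma 2(a) holds;
- (ii) if $\|\eta\|$ is within the applicable budget of Theorem 1(a), then $\rho_h(0,Y')\le\tau_h$ for $h=1,2$.

For the idealized list, (i) is Lemma 2(a). Given (i), an adversary in the idealized game obtains the lookup answers by submitting each query with every index $i$, so (ii) is Theorem 1(a). Lemma 4 carries both claims to the real list.

Next we show that w.o.p. the real detector gives the lookup answers on the whole batch. If the lookup accepts $q$, so does the detector, by (i) and (3). If only the detector accepts $q$, then its decoded nonce $\hat r$ is not among $r_1,\dots,r_t$.

Acceptance with such a new nonce can be tested efficiently with oracle access to $f_{k_3}$. To bound its probability, we may therefore take $f$ to be a random function. The batch depends on $f$ only through $f(r_1),\dots,f(r_t)$. So $f(\hat r)$ is uniform and independent of the string it is compared with. By Hoeffding's inequality and (2), each query is accepted in this way with probability at most

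$$e^{-2n(1/2-\tau_2)^2}\le e^{-8n\delta^2}.$$

Thus the real game and the lookup game produce the same $Y'$ w.o.p. Part (a) now follows from (ii) and (3).

For part (b), regard the output of $\mathcal A_w$ as a batch of one query about one sample. We have just shown that w.o.p. its real verdict is given by the test $\rho_2\le\tau_2$. Lemma 4 carries over the estimate of $\rho_2$ from the proof of Theorem 1(b). The remaining conclusions follow from (a) and (b) as before. ∎

## Appendix B. Deferred Proof from Section IV

**Proof of Proposition 1.** We begin with the idealized scheme. Each $n\rho_1(i,q_i)$ is $\mathrm{Bin}(n,\tau_2)$, so by (2), w.o.p. every query has $\rho_1(i,q_i)\le\tau_1$. We may therefore take $b_i=\mathbf 1[\rho_2(i,q_i)\le\tau_2]$.

*The estimate is unbiased.* Condition on the matrices. Then $x=Y_i\Lambda_i^\top$ and $z=Z_i\Lambda_i^\top$ are independent standard Gaussian vectors. Let $I_j$ indicate that $x_j(x_j\cos\theta+z_j\sin\theta)<0$, and put $k=\lfloor\tau_2n\rfloor$. Thus $b_i=\mathbf 1[\sum_{j>n}I_j\le k]$.

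Negating the pair $(x_j,z_j)$ preserves $b_i$, so $\mathbb E[b_ix_jz_l]=0$ for $j\ne l$. For $j=l\le n$, the expectation vanishes by independence. For $j=l>n$, write

$$b_i=\mathbf 1[N\le k]-I_j\mathbf 1[N=k],$$

where $N\sim\mathrm{Bin}(n-1,\tau_2)$ counts the other flips in the dynamic block and is independent of $(x_j,z_j)$. In polar coordinates, $I_j=1$ when the argument of $(x_j,z_j)$ lies in $(\pi/2,\pi/2+\theta)$ modulo $\pi$. The squared radius has mean 2, so

$$\mathbb E[I_jx_jz_j]=\frac2\pi\int_{\pi/2}^{\pi/2+\theta}\cos\omega\sin\omega\,d\omega=-\frac{\sin^2\theta}{\pi}.$$

Hence $\mathbb E[b_ix_jz_j]=\kappa$ for $j>n$, and $\mathbb E[b_iY_i^\top Z_i]=\kappa D_iD_i^\top=\kappa P_2$. The one-time rotation has cancelled.

*The estimate is accurate.* Stirling's formula gives $\kappa=\Theta(d^{-1/2})$. Given the matrices, the $t$ summands are independent. So in Frobenius norm,

$$\mathbb E\|\hat P-P_2\|_{\mathrm{Fr}}^2\le\frac{\mathbb E\big[\|Y_1\|^2\|Z_1\|^2\big]}{\kappa^2t}=\frac{d^2}{\kappa^2t}=O(d/\ln d).$$

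The vector $W=Z_0\cos\varphi-Y_0\sin\varphi$ is standard Gaussian and independent of $(\hat P,P_2)$. By Markov's inequality, $\|W(\hat P-P_2)\|=o(\sqrt d)$ with probability $1-o(1)$.

*The watermark is removed.* Up to errors of norm $o(\sqrt d)$, we now have

$$\eta=\sin\varphi\,WP_2,\qquad Y'P_1=Y_0P_1,\qquad Y'P_2=\cos\varphi\,(Y_0\cos\varphi+Z_0\sin\varphi)P_2 .$$

By the law of large numbers, $\|\eta\|/\sqrt n\to\sin\varphi<s$, and the two angles in Lemma 2(b) tend to $0$ and $\varphi>\theta$, all in probability. So with probability $1-o(1)$,

$$\|\eta\|\le s\sqrt n,\qquad \rho_1(0,Y')\le\tau_1,\qquad \rho_2(0,Y')>\tau_2,\qquad \rho_1(i,q_i)\le\tau_1\ \text{ for all }i\ge1 .$$

With $b_i$ defined as above, this experiment can be run and this event tested efficiently from $\mathcal L$. By Lemma 4, the event also has probability $1-o(1)$ for the real list. When it occurs, (3) shows that the real detector returns these $b_i$ and rejects $Y'$.

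Finally, let $c<c^*$ and choose $s>\sin\theta$ with $cs<\sqrt2\tan\theta$. For $\epsilon=s\sqrt n$ and large $d$, we have $c\epsilon\le\sigma_-$. By Theorems 1(b) and 2, white noise with budget $c\epsilon$ succeeds with negligible probability. The attack therefore violates (1) by $1-o(1)$. ∎
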